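# On the Budgeted Priority $p$-Median Problem with Low-Dimensional Solutions in High-Dimensional Spaces

Claude

*Autonomous unpublished manuscript*

## Abstract

In the BUDGETED PRIORITY $p$-MEDIAN problem, clients and facilities belong to $L$ priority levels, each level has its own budget of facilities, and a client can only use a facility of at least its own level. The known approximation scheme in Euclidean spaces takes time exponential in the total budget $p$. We show that the parameter $p$ can be replaced by $L$ and the doubling dimension of the *solution*. Given $\lambda$ and $\varepsilon$, our deterministic algorithm respects every budget and pays at most $1+\varepsilon$ times the cost of any feasible solution whose opened facilities have doubling dimension at most $\lambda$. The clients and the candidate facilities may have arbitrary dimension. In Euclidean spaces, the running time is a function of $L$, $\lambda$, and $\varepsilon$ times a fixed polynomial in the input size. In arbitrary metric spaces, it is polynomial for fixed $L$, $\lambda$, and $\varepsilon$. In particular, for a fixed number of levels and unrestricted $p$, the problem has an efficient polynomial-time approximation scheme in every Euclidean space of fixed dimension.

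**Keywords** Approximation algorithms · Facility location · $p$-Median · Doubling dimension

**Mathematics Subject Classification** 90C27 · 68Q27 · 68W25

## 1 Introduction

Many planning tasks ask for a limited number of service points that are close to a population of clients. The standard model is the $p$-MEDIAN problem, in which $p$ facilities are chosen from a list of candidates so as to minimize the total distance from the clients. In general metrics, ratios below $1+2e^{-1}$ are ruled out under standard complexity assumptions [1]. The upper bound has recently dropped to $2+\varepsilon$ [2] and then below $2$ [3], and a preprint [4] announces $1+2e^{-1}+\varepsilon$. The problem remains APX-hard in high-dimensional Euclidean spaces [5].

Facilities are often not interchangeable. A hospital can do the work of a clinic but not conversely, and the two are funded separately. Kumar and Sabharwal [6] modeled such situations as follows.

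**Definition 1** (BUDGETED PRIORITY $p$-MEDIAN [6]) An instance $(\mathcal C,\mathcal F,\mathcal L,\mathcal P,\ell)$ consists of clients $\mathcal C$ and facilities $\mathcal F$ in a metric space with distance $\delta$, levels $\mathcal L=\{1,\dots,L\}$, budgets $\mathcal P=\{p_1,\dots,p_L\}$ with each $p_a\ge1$, and a map $\ell:\mathcal C\cup\mathcal F\to\mathcal L$. A feasible solution opens a set $\mathcal D\subseteq\mathcal F$ with at most $p_a$ facilities of each level $a$, and assigns to each client $c$ a facility $\varphi(c)\in\mathcal D$ with $\ell(\varphi(c))\ge\ell(c)$. The goal is to minimize $\sum_{c\in\mathcal C}\delta(c,\varphi(c))$.

Kumar and Sabharwal [6] obtained a constant ratio for two levels, and showed that the natural relaxation has an unbounded integrality gap from four levels on. The case of two levels with all clients at the lower one is the RED-BLUE MEDIAN problem [7]. Later work took the total budget $p=\sum_a\lfloor p_a\rfloor$ as a parameter. Feng et al. [8] gave a $(3+\varepsilon)$-approximation in FPT($p$) time. Zhang et al. [9] improved the ratio to $1+\varepsilon$ in $\mathbb R^d$, with running time $O(nd\log n)+(p\varepsilon^{-1})^{p\varepsilon^{-O(1)}}n^{O(1)}$, where $n=|\mathcal C|+|\mathcal F|$.

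For the standard $p$-MEDIAN problem, there is a second route to the ratio $1+\varepsilon$, which restricts the dimension and leaves $p$ free. Local search is an approximation scheme in fixed-dimensional Euclidean spaces and in doubling metrics [10, 11], and near-linear time is attainable [12]. Driemel et al. [13] recently showed that it is enough for one side of the input, either all clients or all candidate facilities, to have bounded doubling dimension.

### 1.1 Our Results

A set of $p$ points has doubling dimension at most $\log_2p$, and a subset of a low-dimensional space is low-dimensional. Thus, a small budget and a low-dimensional space both force the *optimal solution* to be low-dimensional. We show that this common consequence suffices for an approximation scheme, even with priorities and exact budgets. Let $\Delta\ge2$ be an upper bound on the ratio between the largest and the smallest positive distance in the instance.

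**Theorem 1** *There are a computable function $g$ and a deterministic algorithm with the following guarantee. Given $\varepsilon\in(0,1)$, an integer $\lambda\ge1$, and a feasible instance of the BUDGETED PRIORITY $p$-MEDIAN problem with $L$ levels, the algorithm returns a feasible solution whose cost is at most $1+\varepsilon$ times that of*

*(i) every feasible solution whose opened facilities have doubling dimension at most $\lambda$, and*

*(ii) every feasible solution, if $\mathcal C$ has doubling dimension at most $\lambda$.*

*It runs in $g(L,\lambda,\varepsilon)(nd\log\Delta)^{O(1)}$ time if $\mathcal C\cup\mathcal F\subset\mathbb R^d$, and in $n^{g(L,\lambda,\varepsilon)}(\log\Delta)^{O(1)}$ time in an arbitrary metric space.*

For example, (i) applies when the best facilities lie on an unknown plane while the clients and the other candidates spread in all $d$ directions. To our knowledge, guarantee (i) is new even for the standard $p$-MEDIAN problem.

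Subsets of $\mathbb R^r$ have doubling dimension $O(r)$, passing to a subset at most doubles the doubling dimension, and $L\le p$. Theorem 1 therefore has the following consequence.

**Corollary 1** *In Euclidean spaces, the BUDGETED PRIORITY $p$-MEDIAN problem has a deterministic $(1+\varepsilon)$-approximation algorithm running in FPT time with respect to $\varepsilon$, $L$, and a given bound on any one of the following: the dimension $d$, the doubling dimension of $\mathcal C$, the doubling dimension of $\mathcal F$, or the affine dimension of an optimal set of facilities. The same holds with respect to $\varepsilon$ and $p$ alone.*

The last statement recovers the existence of the scheme in [9]. The others allow $p$ to be arbitrarily large. In that regime, we know of no published polynomial-time constant-factor approximation for three or more levels, even in the plane.

The function $g$ is very large. The algorithm of [9] is much faster when $p$ is the parameter, and so are those of [12, 13] in their settings. We make no polynomial-time claim for an unrestricted number of levels.

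### 1.2 Our Techniques

The low-dimensional solution is hidden, so we first recover a coarse substitute for it. At each distance scale, we discard groups of clients that certify high dimension, and show that a low-dimensional solution pays for at least half of them. The remaining clients are grouped into cells that are arranged in a low-dimensional way, although each cell may be high-dimensional inside. We then allow each cell to use only a bounded number of facilities. This hardly changes the cost of the hidden solution, and it lets us treat every other solution as if it were low-dimensional.

We minimize a rounded version of this objective by local search. The main difficulty is to split the current and the hidden solution into small swaps that are exactly balanced on every level. A facility cannot be reused in several swaps, since its level may have budget one. Moreover, one facility may be indispensable at a different distance scale for each level. We first tie facilities into blocks of size at most $2^L$, so that every client has a fallback under any swap of whole blocks. We then show that the graph of dependencies has bounded degree, and has bounded treewidth after each edge is deleted with small probability.

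Several ingredients have precedents. Fitting a low-dimensional set to data was studied by Gottlieb et al. [14] with a different method. Analyzing local search through a random partition of two solutions follows [10, 11], and finding a good swap by dynamic programming follows Cohen-Addad [15]. We also use greedy filtering by radius [16], balls of random radius [17], the passage from tree-partitions to small components [18], projection onto leading principal directions [19], and hierarchies of nets [20].

### 1.3 Preliminaries

We call a quantity *bounded* if it is at most a computable function of $L$, $\lambda$, and $\varepsilon$. Constants in $O(\cdot)$ are absolute. We assume that $\varepsilon$ is below a suitable absolute constant and prove the ratio $1+O(\varepsilon)$. Arithmetic on distances has unit cost. We scale the metric so that its smallest positive distance is $n/\varepsilon$, and let $h=O(\log(n\Delta/\varepsilon))$ be an integer such that no distance exceeds $2^{h-1}$.

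After removing empty top levels, we may assume that some facility has level $L$. Let $\mathcal F_a$ be the set of facilities of level $a$. For a multiset $\mathcal D$ of facilities, let $\mathcal D^a$ consist of its members of level at least $a$, and let $\operatorname{cost}(\mathcal D)=\sum_{c\in\mathcal C}\delta(c,\mathcal D^{\ell(c)})$.

A *selection* is a multiset with exactly $\min\{\lfloor p_a\rfloor,|\mathcal F_a|\}$ members from $\mathcal F_a$ for each $a$. Every selection has at most $n$ members, contains a facility of level $L$, and defines a feasible solution.

Fix a solution $\mathcal D^*$ as in (i) or (ii) of Theorem 1, and a selection $\mathcal O\supseteq\mathcal D^*$. Let $\mathrm{opt}=\operatorname{cost}(\mathcal D^*)$ and $U=\mathrm{opt}+n/\varepsilon$. These are used only in the analysis of the cost. Finally, define
$$K=\lceil16\varepsilon^{-2}\rceil^\lambda,\qquad \Lambda=11\cdot10^L,\qquad M=2^{\lceil\log_2(K\Lambda/\varepsilon)\rceil},\qquad \eta=M^{-1},\qquad \Gamma=\Lambda M .$$
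These numbers are bounded, and $K\Lambda\eta\le\varepsilon$.

Let $B(z,r)$ be the closed ball with center $z$ and radius $r$. A set is *$r$-separated* if its pairwise distances exceed $r$.

**Definition 2** (Doubling dimension [21]) A set $\mathcal X$ has doubling dimension at most $\lambda$ if, for all $x\in\mathcal X$ and $r>0$, the set $\mathcal X\cap B(x,2r)$ can be covered by $2^\lambda$ balls of radius $r$ centered in $\mathcal X$.

**Lemma 1** *If $\mathcal X$ has doubling dimension at most $\lambda$ and $0<r\le R$, then an $r$-separated subset of $\mathcal X$ has at most $(8R/r)^\lambda$ points in any ball of radius $R$.*

**Proof** These points lie in a ball of radius $2R$ centered in $\mathcal X$. Applying Definition 2 for $\lceil\log_2(4R/r)\rceil$ rounds covers them by at most $(8R/r)^\lambda$ balls of radius at most $r/2$. Each such ball contains at most one of the points. ∎

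We balance the swaps using a consequence of the Steinitz lemma.

**Lemma 2** *A finite family of vectors in $\{-q,\dots,q\}^L$ with sum zero can be partitioned into subfamilies with sum zero, each with at most $(2Lq+1)^L$ members.*

**Proof** By [22], the family can be ordered so that every partial sum lies in $\{-Lq,\dots,Lq\}^L$. If it has more than $(2Lq+1)^L$ members, two nonempty prefixes have the same sum. The family then splits into two smaller families with sum zero, and we apply induction. ∎

A *tree-partition* of a graph is a partition of its vertices into bags indexed by a tree, such that each edge lies within a bag or joins adjacent bags.

**Lemma 3** ([23]) *A graph of treewidth at most $w\ge3$ and maximum degree at most $q\ge1$ has a tree-partition whose bags have at most $24wq$ vertices.*

## 2 Data Reduction

In this section we replace the cost function by one with a low-dimensional structure. We begin by finding, at each scale, a set of clients that looks low-dimensional at that scale and above.

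**Lemma 4** *One can construct sets $\mathcal X_0\subseteq\dots\subseteq\mathcal X_h=\mathcal C$ in polynomial time with the following properties, where $i(c)=\min\{i:c\in\mathcal X_i\}$.*

*(i) For each $i$ and $R\ge1$, a $2^i$-separated subset of $\mathcal X_i$ has at most $(2R)^{O(\lambda)}$ points in any ball of radius $R2^i$.*

*(ii) We have $\sum_{c\in\mathcal C}2^{i(c)}\le n+64\,\mathrm{opt}=O(U)$. If $\mathcal C$ has doubling dimension at most $\lambda$, then $\mathcal X_0=\mathcal C$.*

**Proof** Let $\kappa=48^\lambda$. For each $i\in\{0,\dots,h\}$, let $r=2^{i-1}$ and start with $\mathcal Y_i=\mathcal C$. For each $z\in\mathcal C$, greedily compute a maximal $r$-separated subset of $\mathcal Y_i\cap B(z,2r)$. If one of these subsets has at least $2\kappa$ members, delete it from $\mathcal Y_i$ and repeat.

When the process stops, each set $\mathcal Y_i\cap B(z,2^i)$ with $z\in\mathcal C$ is covered by fewer than $2\kappa$ balls of radius $2^{i-1}$ centered at clients. We have $\mathcal Y_h=\mathcal C$, and the covering property also holds for $i>h$ with $\mathcal Y_i=\mathcal C$. Define $\mathcal X_i=\bigcap_{s\ge i}\mathcal Y_s$.

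The points of $\mathcal X_i$ in a ball of radius $R2^i$ lie in a ball of radius $2^{i+k}$ centered at a client, where $k=\lceil\log_22R\rceil$. The covering properties of $\mathcal Y_{i+k},\dots,\mathcal Y_i$ cover them by $(2\kappa)^{k+1}$ balls of radius $2^{i-1}$. This proves (i).

If $\mathcal C$ has doubling dimension at most $\lambda$, then each computed subset has at most $16^\lambda$ members by Lemma 1. Nothing is deleted, and (ii) follows.

Otherwise, $\mathcal D^*$ has doubling dimension at most $\lambda$. Consider the members of a deleted subset that are within distance $r/4$ of $\mathcal D^*$. Their nearest facilities in $\mathcal D^*$ are $(r/2)$-separated and lie in $B(z,3r)$, so Lemma 1 allows at most $\kappa$ of them. Hence, at least half of the clients in $\mathcal C\setminus\mathcal Y_i$ satisfy $\delta(c,\mathcal D^*)>2^{i-3}$. Consequently,
$$\sum_{c\in\mathcal C}2^{i(c)}\le n+\sum_i2^{i+1}|\mathcal C\setminus\mathcal Y_i|\le n+\sum_{c\in\mathcal C}\ \sum_{i:\,2^i<8\delta(c,\mathcal D^*)}2^{i+2}\le n+64\,\mathrm{opt},$$
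where the first step holds because $c\notin\mathcal Y_{i(c)-1}$ whenever $i(c)>0$, and the last step sums a geometric series. ∎

For each *layer* $i\in\{0,\dots,h\}$, let $\mathcal N_i$ be a maximal $2^i$-separated subset of $\mathcal X_i$. The set $\mathcal N_h$ is a single point. For $i<h$, the *parent* of $y\in\mathcal N_i$ is a nearest point of $\mathcal N_{i+1}$, which is within distance $2^{i+1}$ of $y$.

A *node* is a triple $v=(i,y,a)$ with $y\in\mathcal N_i$ and $a\in\mathcal L$. We write $\rho_v=2^i$, $y_v=y$, and $\delta_v(\mathcal D)=\delta(y,\mathcal D^a)$. The parent of $v$ is $(i+1,y',a)$, where $y'$ is the parent of $y$. Every ancestor $u$ of $v$ satisfies
$$\delta(y_v,y_u)\le2\rho_u.\tag{1}$$

We put each client $c$ into the *cell* $\mathcal Q_v$ of the node $v=(i(c),y,\ell(c))$, where $y$ is a point of $\mathcal N_{i(c)}$ nearest to $c$. Then $\mathcal Q_v\subseteq B(y_v,\rho_v)$, and $\sum_v|\mathcal Q_v|\rho_v=O(U)$ by Lemma 4.

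We now let each cell use at most $K$ facilities. For a selection $\mathcal D$ and a node $v$ of level $a$, define
$$\Psi_v(\mathcal D)=\min_{\mathcal W\subseteq\mathcal D^a,\ 1\le|\mathcal W|\le K}\ \sum_{c\in\mathcal Q_v}\delta(c,\mathcal W),\qquad \Psi(\mathcal D)=\sum_v\Psi_v(\mathcal D).$$
The triangle inequality gives
$$|\mathcal Q_v|(\delta_v(\mathcal D)-\rho_v)\le\sum_{c\in\mathcal Q_v}\delta(c,\mathcal D^a)\le\Psi_v(\mathcal D)\le|\mathcal Q_v|(\delta_v(\mathcal D)+\rho_v).\tag{2}$$
A facility outside $B(y_v,\delta_v(\mathcal D)+2\rho_v)$ is worse, for every client of the cell, than the member of $\mathcal D^a$ nearest to $y_v$. We therefore always choose the minimizing set $\mathcal W$ inside this ball.

**Lemma 5** $\Psi(\mathcal O)\le\mathrm{opt}+O(\varepsilon)U$.

**Proof** If $\mathcal C$ has doubling dimension at most $\lambda$, then all nonempty cells have $\rho_v=1$. Inequality (2) then yields $\Psi(\mathcal O)\le\mathrm{opt}+2n\le\mathrm{opt}+2\varepsilon U$.

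Otherwise, consider a nonempty cell $\mathcal Q_v$ of level $a$. Let $s=\delta(y_v,(\mathcal D^*)^a)$, and let $\mathrm{opt}_v$ be the cost of the cell under $\mathcal D^*$.

If $s>\rho_v/\varepsilon$, then $\mathrm{opt}_v\ge|\mathcal Q_v|\rho_v/(2\varepsilon)$. Using only the member of $(\mathcal D^*)^a$ nearest to $y_v$ gives $\Psi_v(\mathcal O)\le\mathrm{opt}_v+2|\mathcal Q_v|\rho_v\le(1+4\varepsilon)\mathrm{opt}_v$.

If $s\le\rho_v/\varepsilon$, then the cell is served from $(\mathcal D^*)^a\cap B(y_v,2\rho_v/\varepsilon)$. A maximal $\varepsilon\rho_v$-separated subset of this set has at most $K$ members by Lemma 1. Hence $\Psi_v(\mathcal O)\le\mathrm{opt}_v+\varepsilon|\mathcal Q_v|\rho_v$.

Summing over the cells completes the proof of Lemma 5. ∎

We next round $\Psi$ so that each node distinguishes only a few kinds of facilities.

For $f\in\mathcal F$, let $j_0$ be the first layer with $\delta(f,\mathcal N_{j_0})\le2^{j_0+1}$. Let $z_{j_0}(f)$ be a point of $\mathcal N_{j_0}$ nearest to $f$, and let $z_j(f)$ be its ancestor in $\mathcal N_j$ for $j>j_0$. For all integers $j<j_0$, let $z_j(f)=f$. Then $\delta(f,z_j(f))\le2^{j+1}$ for all $j\le h$. With $m=\lceil\log_2(2KM)\rceil$, the *proxy* of $f$ at layer $i$ is $f^{(i)}=z_{i-m}(f)$. It satisfies
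$$\delta(f,f^{(i)})\le\eta2^i/K.\tag{3}$$

For a node $v=(i,y,a)$ and an integer $k\le M$, let $\mathcal B_v(k)=\{f\in\mathcal F^a:\delta(y,f^{(i)})\le k\rho_v\}$. When we pass from $v$ to its parent $u$, both the net point and the proxy move by at most $\rho_u=2\rho_v$. Thus,
$$\mathcal B_v(M)\subseteq\mathcal B_u(M/2+2).\tag{4}$$

Call two points $x,x'$ *similar at $v$* if
$$\sum_{c\in\mathcal Q_v}|\delta(c,x)-\delta(c,x')|\le\eta|\mathcal Q_v|\rho_v/K.$$
Among the layer-$i$ proxies of the members of $\mathcal B_v(M)$, greedily choose a maximal set of pairwise dissimilar *representatives*. For $f\in\mathcal B_v(M)$, let $\pi_v(f)$ be the first representative similar to $f^{(i)}$. By (3), each $\mathcal W\subseteq\mathcal B_v(M)$ with $1\le|\mathcal W|\le K$ satisfies
$$\sum_{c\in\mathcal Q_v}|\delta(c,\mathcal W)-\delta(c,\pi_v(\mathcal W))|\le2\eta|\mathcal Q_v|\rho_v.\tag{5}$$

Let $b$ be the maximum of $2$ and the largest number of representatives of a node. Clearly $b\le n$. The next lemma is our only use of Euclidean geometry.

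**Lemma 6** *If $\mathcal C\cup\mathcal F\subset\mathbb R^d$, then $b$ is bounded.*

**Proof** A node with an empty cell has at most one representative, so assume that $\mathcal Q_v\ne\emptyset$. Move $y_v$ to the origin and divide all distances by $M\rho_v$. The cell and the representatives now lie in the unit ball. Write $\mathbb E$ for the average over $c\in\mathcal Q_v$. Similarity then means $\mathbb E|\delta(c,x)-\delta(c,x')|\le\theta$, where $\theta=\eta^2/K$.

Let $\zeta=\theta^2/7$. The matrix $\mathbb E\,cc^{\top}$ has trace at most $1$, so at most $\zeta^{-2}$ of its eigenvalues exceed $\zeta^2$. Let $\Pi$ be the projection onto the corresponding eigenvectors. Suppose that points $x,x'$ of the unit ball satisfy
$$\big|\|x\|^2-\|x'\|^2\big|\le\zeta\quad\text{and}\quad\|\Pi(x-x')\|\le\zeta.$$
Then $\mathbb E\langle c,x-x'\rangle^2\le\zeta^2+4\zeta^2$, and
$$\big(\mathbb E|\delta(c,x)-\delta(c,x')|\big)^2\le\mathbb E\,|\delta(c,x)^2-\delta(c,x')^2|\le\zeta+2\,\mathbb E|\langle c,x-x'\rangle|\le7\zeta=\theta^2,$$
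where the first step uses Jensen's inequality and $(s-s')^2\le|s^2-s'^2|$ for $s,s'\ge0$. Thus, $x$ and $x'$ are similar.

The unit ball can be divided into $\zeta^{-O(\zeta^{-2})}$ pieces within which the two conditions hold. Each piece contains at most one representative. ∎

For a selection $\mathcal D$ and a node $v$, define
$$\alpha_v(\mathcal D)=\min\Big\{|\mathcal Q_v|M\rho_v,\ \min_{\mathcal W\subseteq\mathcal D\cap\mathcal B_v(M),\ 1\le|\mathcal W|\le K}\ \sum_{c\in\mathcal Q_v}\delta(c,\pi_v(\mathcal W))\Big\},$$
$$\beta_v(\mathcal D)=2\rho_v\cdot\big|\{k\in\{M/2+2,M/2+4,\dots,M\}:\mathcal D\cap\mathcal B_v(k)=\emptyset\}\big|,$$
where an empty minimum is $+\infty$. The first quantity measures service from nearby facilities, and the second accounts for the distance to remote ones. Our reduced objective is $\Phi=\sum_v\Phi_v$, where
$$\Phi_v(\mathcal D)=\alpha_v(\mathcal D)+|\mathcal Q_v|\sum_{u\text{ a proper ancestor of }v}\beta_u(\mathcal D).$$

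**Lemma 7** *The following hold for each node $v$ and selection $\mathcal D$.*

*(i) We have $|\Phi_v(\mathcal D)-\Psi_v(\mathcal D)|\le O(\eta)|\mathcal Q_v|(\rho_v+\delta_v(\mathcal D))$.*

*(ii) There is a set of at most $K+1$ members of $\mathcal D$ such that every selection $\mathcal T$ containing them satisfies $\Phi_v(\mathcal T)\le\Phi_v(\mathcal D)$.*

**Proof** List the sets $\mathcal B_u(k)$ that occur in $\beta_u$ for the proper ancestors $u$ of $v$, in increasing order of their radii $k\rho_u$. Denote these radii by $R_1<R_2<\cdots$, and let $R_0=M\rho_v$. By (4), the sets form an increasing chain, and they all contain $\mathcal B_v(M)$.

For (ii), take a set $\mathcal W$ attaining $\alpha_v(\mathcal D)$, if there is one. Add a member of $\mathcal D$ from the first set of the chain that meets $\mathcal D$, if there is one. A selection containing these facilities has no larger value of $\alpha_v$, or of $\beta_u$ for any proper ancestor $u$.

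For (i), let $s=\delta_v(\mathcal D)$. We consider two cases.

Suppose first that $s\le(M-3)\rho_v$. By (3), the minimizing set for $\Psi_v(\mathcal D)$ lies in $\mathcal B_v(M)$. Hence all terms $\beta_u(\mathcal D)$ vanish. Moreover, $\Psi_v(\mathcal D)\le|\mathcal Q_v|M\rho_v$ by (2). Inequality (5) now gives $|\alpha_v(\mathcal D)-\Psi_v(\mathcal D)|\le2\eta|\mathcal Q_v|\rho_v$.

Suppose next that $s>(M-3)\rho_v$. Then $\rho_v=O(\eta)s$, and $v$ is not in layer $h$. By (2) and (5),
$$|\mathcal Q_v|(M-5)\rho_v\le\alpha_v(\mathcal D)\le|\mathcal Q_v|M\rho_v.$$
Let $j\ge0$ be the number of sets of the chain that miss $\mathcal D$. The $(j+1)$th set exists, since the sets of layer $h$ contain all facilities of sufficient level. The sum of the terms $\beta_u(\mathcal D)$ telescopes to $R_j-R_0$. Hence, $\Phi_v(\mathcal D)=|\mathcal Q_v|(R_j\pm O(\rho_v))$.

Consider a set $\mathcal B_u(k)$ of the chain with radius $R$. By (1) and (3), the distance used in its definition differs from $\delta(y_v,f)$ by at most $3\rho_u\le6\eta R$. It follows that
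$$(1-6\eta)R_j\le s\le(1+6\eta)R_{j+1}\le(1+6\eta)(1+4\eta)R_j,$$
where for $j=0$ the first step follows from the assumption on $s$. Together with (2), this shows that $\Phi_v(\mathcal D)$ and $\Psi_v(\mathcal D)$ both equal $(1\pm O(\eta))|\mathcal Q_v|s$. ∎

**Corollary 2** *We have $\Phi(\mathcal O)\le\mathrm{opt}+O(\varepsilon)U$. Moreover, each selection $\mathcal D$ satisfies $\operatorname{cost}(\mathcal D)\le(1+O(\varepsilon))\Phi(\mathcal D)+O(\varepsilon)U$.*

**Proof** Summing Lemma 7(i) over the nodes and using (2), we get $|\Phi(\mathcal D)-\Psi(\mathcal D)|\le O(\varepsilon)(U+\operatorname{cost}(\mathcal D))$. The first claim follows from Lemma 5 and $\operatorname{cost}(\mathcal O)\le\mathrm{opt}$. The second follows from $\operatorname{cost}(\mathcal D)\le\Psi(\mathcal D)$. ∎

## 3 Our Algorithm

In this section we minimize $\Phi$ by local search. A *$t$-swap* turns one selection into another by removing at most $t$ members and adding as many. The empty swap is allowed. We first show that a selection with a large value of $\Phi$ admits a good swap of bounded size, and then show how to find the best one.

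### 3.1 The Partition Step

Fix a selection $\mathcal S$. Let $V$ be the disjoint union of $\mathcal S$ and $\mathcal O$, in which every copy of a facility is a separate vertex. For $\mathcal A\subseteq V$, let
$$\mathcal S\oplus\mathcal A=(\mathcal S\setminus\mathcal A)\cup(\mathcal O\cap\mathcal A).$$
Define $\gamma_a(f)=\delta(f,\mathcal O^a)$ for $f\in\mathcal S$, and $\gamma_a(f)=\delta(f,\mathcal S^a)$ for $f\in\mathcal O$.

Let $r_v=\rho_v+\delta_v(\mathcal S)+\delta_v(\mathcal O)$, and call a node $v$ *active* if $r_v\le M\rho_v$. All nodes of layer $h$ are active. For an active node $v$ of level $a$, let $\mathcal W_v\subseteq V$ consist of

- minimizing sets for $\Psi_v(\mathcal S)$ and for $\Psi_v(\mathcal O)$, and
- a member of $\mathcal S^a$ nearest to $y_v$ and a member of $\mathcal O^a$ nearest to $y_v$.

Then $|\mathcal W_v|\le2K+2$, and each $f\in\mathcal W_v$ satisfies
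$$\max\{\delta(y_v,f),\gamma_a(f)\}\le2r_v\le2M\rho_v.\tag{6}$$

We build a multigraph $G$ on $V$ with two kinds of edges.

*Soft edges.* For each active node $v$ of level $a$, let $\mathcal W'_v=\{f\in\mathcal W_v:\gamma_a(f)>\rho_v/\Gamma\}$. We join every two members of $\mathcal W'_v$.

*Rigid edges.* For each active node $v$ of level $a$ and each $f\in\mathcal W_v$, we create a *request* with center $f$ and level $a$. Its radius is $\max\{\gamma_a(f),\rho_v/\Gamma\}$, rounded up to the nearest power $10^k$ with $k\in\mathbb Z$ and $k\equiv a\pmod L$. Requests of equal radius therefore have equal level.

We scan the requests in nondecreasing order of radius. A request of radius $\tau$ is discarded if a previously kept request of the same level has its center within distance $10\tau$ of its own center. Otherwise it is kept, and we join a member of $\mathcal S^a$ to a member of $\mathcal O^a$, both within distance $\tau$ of its center. Such members exist because $\tau\ge\gamma_a(f)$.

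Each edge is generated by a node $v$, whose layer we call the layer of the edge. By (6), both ends lie in $B(y_v,\Gamma\rho_v)$. Each node generates a bounded number of edges.

The components formed by the rigid edges, including isolated vertices, are called *blocks*. The following lemma provides the fallback facilities.

**Lemma 8** *Each block has at most $2^L$ vertices. If $\mathcal A$ is a union of blocks, $v$ is an active node of level $a$, and $f\in\mathcal W_v$, then*
$$\delta\big(f,(\mathcal S\oplus\mathcal A)^a\big)\le\Lambda\max\{\gamma_a(f),\rho_v/\Gamma\}.$$

**Proof** Let $\tau$ be the radius of the request created for $v$ and $f$. Whether or not it was kept, some rigid edge joins a member of $\mathcal S^a$ and a member of $\mathcal O^a$ within distance $11\tau$ of $f$. The set $\mathcal A$ contains both ends or neither, so one end belongs to $\mathcal S\oplus\mathcal A$. Rounding increased the radius by a factor of at most $10^L$, and the inequality follows.

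For the size bound, give each rigid edge the radius and level of its request. We prove the following statement by induction on $\tau$: a component formed by the rigid edges of radius at most $\tau$ has diameter at most $3\tau$ in the metric, and has at most $2^j$ vertices if its edges have $j$ distinct levels.

The edges of radius $\tau$ have a common level $a$. Call the components formed by edges of smaller radius *old*. They have diameter at most $0.3\tau$.

Suppose that an edge of radius $\tau$ and another edge of level $a$ and radius at most $\tau$ both touch the same old component. The centers of their requests are then within distance $2.3\tau$. The later request has radius $\tau$ and would have been discarded, a contradiction.

Hence, each new component consists of one edge of radius $\tau$ and at most two old components, neither of which contains an edge of level $a$. Its diameter is at most $2.6\tau$, and it has at most $2\cdot2^{j-1}$ vertices. ∎

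Although there may be many layers, only a few edges from high layers can reach a small region.

**Lemma 9** *Let $\sigma\ge1$ be bounded. For each point $z$ and layer $s$, the number of edges of layer at least $s$ with an end in $B(z,\sigma2^s)$ is bounded. In particular, $G$ has bounded degree.*

**Proof** Such an edge of layer $i$ is generated by a node $v$ with $\delta(y_v,z)\le(\Gamma+\sigma)2^i$. By Lemma 4(i), each single layer contributes a bounded number of edges. The number of layers $i\ge s$ with $2^i/\Gamma<2\sigma2^s$ is also bounded. It therefore suffices to consider the layers with
$$2^i/\Gamma\ge2\sigma2^s.\tag{7}$$

Consider a soft edge generated by a node of layer $i$ and level $a$, with an end $f\in\mathcal S$ in the ball. By (6) and the definition of soft edges, $2^i/\Gamma<\delta(f,\mathcal O^a)\le2M2^i$. Using (7), we get
$$2^i/(2\Gamma)<\delta(z,\mathcal O^a)\le3M2^i.$$
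For each $a$, this leaves a bounded number of choices for $i$. The case $f\in\mathcal O$ is symmetric.

Now consider two rigid edges of the same level, with radii $\tau\le\tau'$, each having an end in the ball. By (7), we have $\tau'\ge2\sigma2^s$. The centers of their requests are thus within distance $\tau+\tau'+2\sigma2^s\le3\tau'$, which is impossible for two kept requests. Hence, these layers contribute at most $L$ rigid edges in total.

The degree bound follows by taking $s=0$ and $\sigma=1$. ∎

**Lemma 10** *There is a random partition of $V$ into parts of bounded size, each a union of blocks, such that for every active node $v$, the set $\mathcal W'_v$ lies within one part with probability at least $1-\eta$.*

**Proof** Let $\xi=\eta/((2K+2)2^{L+1})$. We delete edges of $G$ in two rounds. Each round deletes any given edge with probability at most $\xi$.

*First round.* Put $\mathcal N_s=\mathcal N_h$ for $s>h$, and let $k$ be a positive integer to be chosen. For each $s\le h+k$ and $y\in\mathcal N_s$, draw a ball centered at $y$ with radius uniform in $[2\cdot2^s,3\cdot2^s]$. Delete an edge of layer $i$ if, for some $s\ge i+k$, a ball drawn for $\mathcal N_s$ contains exactly one of its ends.

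The ends of this edge are at distance at most $2\Gamma2^i$. For each $s$, Lemma 4(i) shows that only $2^{O(\lambda)}$ balls can contain one of them. The edge is thus deleted with probability at most
$$\sum_{s\ge i+k}2^{O(\lambda)}\cdot2\Gamma2^{i-s}=2^{O(\lambda)}\Gamma2^{-k}.$$
Choose a bounded $k$ with $2^k\ge\Gamma$ for which this is at most $\xi$. Let $G'$ be the remaining graph.

*Treewidth of $G'$.* Consider a component, with at least one edge, of the subgraph of $G'$ formed by the layers up to $i$. Any of its vertices is within distance $\Gamma2^i\le2^{i+k}$ of $\mathcal X_i$, and hence within distance $2\cdot2^{i+k}$ of some $y\in\mathcal N_{i+k}$. No edge of the component leaves the ball drawn around $y$. Thus, the component lies in $B(y,3\cdot2^{i+k})$. By Lemma 9, only a bounded number of its vertices are incident with edges of layer at least $i$.

Define the *height* of a vertex as the largest layer of an incident edge of $G'$. Order the vertices by nondecreasing height, with isolated vertices first. Let $f$ have height $i$, and let $f'$ be a later vertex that is reachable from $f$ by a path whose inner vertices precede $f$. Every edge of this path has layer at most $i$, and $f'$ has height at least $i$. By the previous paragraph, there is a bounded number of such vertices $f'$. Our order is therefore an elimination order of bounded width, so $G'$ has bounded treewidth.

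*Second round.* By Lemmas 3 and 9, $G'$ has a tree-partition with bags of bounded size. Root the tree and choose a uniformly random residue modulo $\lceil1/\xi\rceil$. For every depth $j$ with this residue, delete the edges between bags of depths $j$ and $j+1$.

Each remaining component spans at most $\lceil1/\xi\rceil$ depths. Since the degree is bounded, each bag has edges to a bounded number of other bags. Hence, the remaining components have bounded size.

Finally, assign each block to the component that contains its first vertex, in some fixed order. Let each part consist of the blocks assigned to one component. The parts have bounded size by Lemma 8.

The union of the blocks meeting $\mathcal W'_v$ is spanned by a tree of $G$ with at most $(2K+2)2^L$ edges. With probability at least $1-\eta$, none of these edges is deleted. In that case $\mathcal W'_v$ lies within one part. ∎

We can now compare $\mathcal S$ with $\mathcal O$.

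**Lemma 11** *There is a bounded integer $t$, independent of the instance, with the following property. For every selection $\mathcal S$, there are selections $\mathcal T_1,\dots,\mathcal T_J$ with $1\le J\le n$, each obtained from $\mathcal S$ by a $t$-swap, such that*
$$\sum_{j=1}^J\big(\Phi(\mathcal T_j)-\Phi(\mathcal S)\big)\le\Phi(\mathcal O)-\Phi(\mathcal S)+O(\varepsilon)(U+\operatorname{cost}(\mathcal S)).$$

**Proof** Take the random partition from Lemma 10. Give each part the vector whose $a$th entry is its number of level-$a$ members from $\mathcal O$ minus its number of level-$a$ members from $\mathcal S$. These vectors have bounded entries and sum to zero.

By Lemma 2, the parts can be merged into nonempty sets $\mathcal A_1,\dots,\mathcal A_J$ that are balanced on every level and have at most a bounded number $t$ of members. Each contains a member of $\mathcal S$, so $J\le n$. Let $\mathcal T_j=\mathcal S\oplus\mathcal A_j$. This is a selection obtained from $\mathcal S$ by a $t$-swap.

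Fix a node $v$ of level $a$. Let $w_v=|\mathcal Q_v|r_v$, and define
$$e_v=\sum_{j=1}^J\big(\Phi_v(\mathcal T_j)-\Phi_v(\mathcal S)\big)-\big(\Phi_v(\mathcal O)-\Phi_v(\mathcal S)\big).$$
We will show that $\mathbb E[e_v]\le O(\varepsilon)w_v$.

Let $u$ be the lowest active node among $v$ and its ancestors. By (1), each ancestor $x$ of $v$ satisfies $r_x\le r_v+5\rho_x$. If $u\ne v$, the child $x$ of $u$ on the path from $v$ is inactive, so $M\rho_x<r_v+5\rho_x$. We conclude that
$$r_u\le2r_v,\qquad\text{and}\qquad\rho_u\le4\eta r_v\ \text{ if }u\neq v.\tag{8}$$

Apply Lemma 8 to the member of $\mathcal S^a$ nearest to $y_u$ that was placed in $\mathcal W_u$. Together with (1), (6), and (8), this gives $\delta_v(\mathcal T_j)=O(\Lambda)r_v$ for every $j$. By (2) and Lemma 7(i), each $\mathcal D\in\{\mathcal S,\mathcal O,\mathcal T_1,\dots,\mathcal T_J\}$ therefore satisfies
$$\Phi_v(\mathcal D)=O(\Lambda)w_v\qquad\text{and}\qquad|\Phi_v(\mathcal D)-\Psi_v(\mathcal D)|\le O(\Lambda\eta)w_v.\tag{9}$$
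Since the sets $\mathcal A_j$ are disjoint, Lemma 7(ii) shows that $\Phi_v(\mathcal T_j)>\Phi_v(\mathcal S)$ for at most $K+1$ indices $j$. Hence, every outcome of the partition satisfies
$$e_v\le O(K\Lambda)w_v.\tag{10}$$

Now suppose that $\mathcal W'_u\subseteq\mathcal A_{j^*}$ for some $j^*$. This happens with probability at least $1-\eta$. By Lemma 8, each member of $\mathcal W_u\setminus\mathcal W'_u$ is within distance $\Lambda\rho_u/\Gamma=\eta\rho_u$ of $\mathcal T_j^a$ for every $j$. Consequently,

- each member of $\mathcal W_u\cap\mathcal O$ is within distance $\eta\rho_u$ of $\mathcal T^a_{j^*}$, and
- each member of $\mathcal W_u\cap\mathcal S$ is within distance $\eta\rho_u$ of $\mathcal T^a_j$ for every $j\ne j^*$.

We claim that
$$\Psi_v(\mathcal T_{j^*})\le\Psi_v(\mathcal O)+O(\eta)w_v,\qquad\Psi_v(\mathcal T_j)\le\Psi_v(\mathcal S)+O(\eta)w_v\quad(j\ne j^*).\tag{11}$$
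If $u=v$, this follows by replacing each member of the relevant minimizing set with its nearby facility. If $u\ne v$, then
$$\delta_v(\mathcal T_{j^*})\le\delta_u(\mathcal T_{j^*})+2\rho_u\le\delta_u(\mathcal O)+3\rho_u\le\delta_v(\mathcal O)+5\rho_u,$$
where the first and third steps are due to (1), and the second holds because $\mathcal W_u$ contains a member of $\mathcal O^a$ nearest to $y_u$. The first inequality of (11) now follows from (2) and (8). The second is proved in the same way.

Apply (9) and (11) to $j^*$ and to the at most $K+1$ other indices for which $\Phi_v$ increases. This gives $e_v\le O(K\Lambda\eta)w_v$ in the present case. Combining this with (10), we get $\mathbb E[e_v]\le O(K\Lambda\eta)w_v\le O(\varepsilon)w_v$.

Finally,
$$\sum_vw_v\le3\sum_v|\mathcal Q_v|\rho_v+\operatorname{cost}(\mathcal S)+\operatorname{cost}(\mathcal O)\le O(U)+\operatorname{cost}(\mathcal S),$$
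where the first step is due to (2) and the second to Lemma 4. Some outcome of the partition therefore satisfies the inequality of Lemma 11. ∎

### 3.2 The Construction Step

Algorithm 1 repeatedly applies the best $t$-swap, where $t$ is given by Lemma 11.

---

**Algorithm 1** Local search on the reduced objective

**Require:** A number $\varepsilon\in(0,1)$, an integer $\lambda\ge1$, and a feasible instance $(\mathcal C,\mathcal F,\mathcal L,\mathcal P,\ell)$

**Ensure:** A feasible solution $(\mathcal D^\dagger,\varphi^\dagger)$

1. Construct the nodes, cells, proxies, and representatives of Sect. 2.
2. Let $\mathcal S$ be any selection, and let $T\leftarrow\lceil2n\ln(\Phi(\mathcal S)+1)\rceil$.
3. **repeat** $T$ times: replace $\mathcal S$ by a selection that minimizes $\Phi$ among those obtained from $\mathcal S$ by a $t$-swap.
4. Let $\mathcal D^\dagger$ be the set of facilities occurring in $\mathcal S$.
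5. For each $c\in\mathcal C$, let $\varphi^\dagger(c)$ be a nearest member of $\mathcal D^\dagger$ of level at least $\ell(c)$.
6. **return** $(\mathcal D^\dagger,\varphi^\dagger)$

---

Trying all swaps would put $t$ in the exponent of $n$. The next lemma avoids this whenever $b$ is bounded.

**Lemma 12** *Algorithm 1 can be implemented within the time bounds of Theorem 1.*

**Proof** Step 1 takes polynomial time, up to a bounded factor. By (2) and Lemma 7(i), every selection has $\Phi=O(n2^h)$, so $T=O(n(h+\log n))$. We show that one round of step 3 takes $b^{q}(nh)^{O(1)}$ time for a bounded $q$. The lemma then follows from $b\le n$ and Lemma 6. In this proof, *few* means at most $b^q$ for some bounded $q$.

Write $\Phi=\sum_u\phi_u$, where $\phi_u=\alpha_u+n_u\beta_u$ and $n_u$ is the number of clients in the cells of the proper descendants of $u$.

*Types.* Say that $y\in\mathcal N_i$ *sees* a facility $f$ if $\delta(y,f^{(i)})\le M2^i$. By (4), the parent of $y$ then sees $f$ as well. The *view* of $f$ at layer $i$ lists each $y\in\mathcal N_i$ that sees $f$, together with $\lceil\delta(y,f^{(i)})/2^i\rceil$ and the representatives $\pi_{(i,y,a)}(f)$ for $a\le\ell(f)$. It is determined by $\ell(f)$ and $f^{(i)}$.

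The *$i$-type* of $f$ consists of $\ell(f)$ and its views at layers $i,\dots,h$. The $(h+1)$-type is just the level. Each layer has at most $n$ types. For a node $u$ of layer $i$, the value $\phi_u(\mathcal D)$ depends only on which $i$-types seen by $y_u$ occur in $\mathcal D$. It can be computed in $b^{O(K)}(nh)^{O(1)}$ time, up to a bounded factor.

We claim that each $y\in\mathcal N_i$ sees few $i$-types. By (3), a facility $f$ seen by $y$ lies within distance $(M+1)2^i$ of $y$. Let $j=i+\log_2M+1$.

At each layer $s$ with $i\le s<j+m$, Lemma 4(i) shows that a bounded number of net points can see such a facility. There are therefore few possibilities for its views at these layers.

If there are further layers, then $j\le h$ and $\delta(f,\mathcal N_j)\le2^{j+1}$. Hence $z_j(f)$ belongs to $\mathcal N_j\cap B(y,3\cdot2^j)$, a set of bounded size. This point determines the proxies of $f$ at all layers from $j+m$ on. The claim follows.

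It also follows that each $(i+1)$-type is refined by few $i$-types. At most one refinement has an empty view at layer $i$. For $i<h$, every other refinement is seen by a child of a net point that sees the $(i+1)$-type, and there is a bounded number of such children by Lemma 4(i). For $i=h$, there is only one net point.

*Patterns.* A *change* removes at most $t$ members of $\mathcal S$ and adds at most $t$ facilities. It need not be balanced, and we evaluate $\phi_u$ on the resulting multiset by the same formulas. The *$i$-pattern* of a change is the multiset of the $i$-types of these facilities, each marked as removed or added. A marked multiset with at most $t$ entries of each mark is a pattern exactly when it removes no type more often than that type occurs in $\mathcal S$.

An $i$-pattern $P$ determines the increase $E_i(P)$ of the sum of $\phi_u$ over the nodes of layer $i$. We put $E_{h+1}=0$. Let $A_i(P)$ be the minimum, over changes with $i$-pattern $P$, of the increase of the sum of $\phi_u$ over layers $0,\dots,i$. Then $A_0=E_0$ and
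$$A_i(P)=E_i(P)+\min_{P'}A_{i-1}(P'),\tag{12}$$
where $P'$ ranges over the few $(i-1)$-patterns that refine $P$.

For $i\le h$, call two entries of an $i$-pattern adjacent if some point of $\mathcal N_i$ sees both. If $P_1,\dots,P_k$ are the connected components of $P$, then
$$A_i(P)=A_i(P_1)+\dots+A_i(P_k).\tag{13}$$
Indeed, no net point of layer at most $i$ sees facilities from two components, since its ancestor in $\mathcal N_i$ would see both. The increases caused by different components therefore add up.

Optimal changes for the components can also be combined. If two components remove the same type, then that type is seen by no net point of layer at most $i$. Distinct copies of it can thus be removed without affecting the value. This proves (13).

Each type is adjacent to few types, so the number of connected $i$-patterns is $n$ times a number that is few. Using (12) and (13), we compute $A_i$ on all connected patterns for $i=0,\dots,h$. We then use them once more to minimize $A_{h+1}$ over the bounded number of patterns that remove and add equally many facilities on every level. Tracing back the minimizers yields a best $t$-swap within the claimed time. ∎

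It remains to bound the cost of the returned solution.

**Lemma 13** *The solution $(\mathcal D^\dagger,\varphi^\dagger)$ is feasible, and $\operatorname{cost}(\mathcal D^\dagger)\le(1+O(\varepsilon))\mathrm{opt}$.*

**Proof** The solution is feasible because $\mathcal S$ is always a selection. By Lemma 11 and Corollary 2, there is an absolute constant $c_0$ such that, in each round,
$$\sum_{j=1}^J\big(\Phi(\mathcal T_j)-\Phi(\mathcal S)\big)\le\mathrm{opt}+c_0\varepsilon U-(1-c_0\varepsilon)\Phi(\mathcal S)=-(1-c_0\varepsilon)(\Phi(\mathcal S)-\Theta),$$
where $\Theta=(\mathrm{opt}+c_0\varepsilon U)/(1-c_0\varepsilon)=\mathrm{opt}+O(\varepsilon)U$.

We may assume that $c_0\varepsilon\le1/2$. While $\Phi(\mathcal S)>\Theta$, the best swap therefore decreases $\Phi(\mathcal S)$ by at least $(\Phi(\mathcal S)-\Theta)/(2n)$. No round increases $\Phi$, since the empty swap is allowed. After $T$ rounds, we thus have $\Phi(\mathcal S)\le\Theta+1\le\Theta+\varepsilon U$. Corollary 2 gives
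$$\operatorname{cost}(\mathcal D^\dagger)\le\mathrm{opt}+O(\varepsilon)U.$$

If $\mathrm{opt}>0$, then $\mathrm{opt}\ge n/\varepsilon$, so $U\le2\,\mathrm{opt}$ and the claim follows. If $\mathrm{opt}=0$, then the right-hand side is below the smallest positive distance $n/\varepsilon$, so $\operatorname{cost}(\mathcal D^\dagger)=0$. ∎

The algorithm does not depend on $\mathcal D^*$. Hence, Lemmas 12 and 13, applied with $\varepsilon$ divided by a suitable absolute constant, prove Theorem 1.

## 4 Conclusions

We have shown that the Euclidean BUDGETED PRIORITY $p$-MEDIAN problem has an FPT approximation scheme whose parameters are the number of levels and the doubling dimension of an optimal solution. Neither the number of opened facilities nor the dimension of the input needs to be small. For fixed values of the parameters, the same algorithm runs in polynomial time in every metric space. It would be interesting to reduce the dependence on the parameters, and to reach the near-linear running times known for a single level and low-dimensional input.
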